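# Why distilled students exaggerate: laws of student-teacher deviation for deep networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-distilled "student" network is trained to reproduce its "teacher", yet it is observed to exaggerate the teacher's confidence. The proposed explanation is a spectral effect in linear regression, linked to confidence only by experiment. We prove the exaggeration directly, for multi-layer networks trained with cross-entropy and weight decay. First, for smooth overparameterized networks with weak weight decay, we derive the student's probabilities in closed form. To leading order, the student subtracts a fixed multiple of the teacher's one-hot residual from its target, whatever the architecture and the data. Next, for homogeneous networks of any depth and two classes, we prove a non-asymptotic dichotomy: the student either copies the teacher up to scale or exaggerates its confidence. Conversely, every exaggerating pattern of deviation occurs on some dataset. Finally, we show that exaggeration can itself improve generalization. On whitened Gaussian mixtures, where the spectral effect vanishes, it lets a student outperform every one-hot teacher.

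## 1 Introduction

In knowledge distillation [10], a student is fit to the soft predictions of a trained teacher. Even with the same architecture and data, the student can generalize better than its teacher [9] while failing to match it [19]. Nagarajan et al. [17] found that this mismatch has a consistent shape. Across image and language tasks, the student tends to be less confident where the teacher is unsure, or more confident where the teacher is sure.

To explain this, they prove that distillation in linear regression strengthens the bias of gradient flow towards top eigendirections. That theorem involves neither confidence, cross-entropy, nor hidden layers. Why should a deep classifier exaggerate? And can the exaggeration be the reason it improves?

Our answer starts from the teacher's equilibrium. Weight decay pulls hardest on the examples that are most costly to fit, and the one-hot loss balances this pull by leaving them a large residual. These are the low-confidence examples. The distillation loss has no gradient at the teacher, so the student must give ground on the same examples. Our contributions make this precise:

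(i) **A closed form for the deviations.** For smooth overparameterized networks and any number of classes, we determine the student's training probabilities to leading order (Theorem 3.1). With two classes and temperature $\tau$, the low-confidence end of the teacher-student plot of [17] follows the curve $Y=X-e^{-(1-1/\tau)X}$.

(ii) **Exaggeration is the only way to deviate.** For homogeneous networks, including deep ReLU networks, we bound the exaggeration from below by the student's KL divergence from a rescaled teacher (Theorem 4.1). A converse shows that there is no further restriction on the direction of the deviation (Theorem 4.2).

(iii) **Exaggeration pays without eigenvectors.** At equal weight norm, a homogeneous student has lower entropy than its teacher (Theorem 5.1). On whitened Gaussian mixtures this forces a strict gain in accuracy, and repeated rounds approach the Bayes error (Theorem 5.2).

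### 1.1 Bringing the theory to the experimental setting

The image experiments of [17] use cross-entropy, temperature $4$ and weight decay. Our analysis keeps these ingredients and addresses four points left open there.

1. It covers multi-layer models, their first proposed direction for theory.
2. It describes the deviations on non-target classes, their first stated limitation.
3. They ask whether underfitting survives long training because of slow convergence or a local optimum [17, §C.5]. We find it at the global optimum.
4. They observe exaggeration immediately after a switch to the distillation loss [17, §E]. We prove that it appears long before weight decay acts on its usual timescale.

Our results concern minimizers and descent started at the teacher or a rescaling of it. They do not cover arbitrary runs of SGD from random initialization (see Appendix A).

## 2 Background and Notation

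Consider $n$ examples with labels $y_i\in[K]$ and one-hot label matrix $\mathbf e$. A network with parameters $\theta$ produces logits $f(\theta)$. We center them, so that they lie in the space $V$ of $n\times K$ matrices with zero row sums. Let $p_\tau(f)$ be the row-wise softmax of $f/\tau$, and set

$$\mathcal L(f)=-\sum_i\log p_1(f)_{iy_i},\qquad \mathrm{KL}_\tau(f,g)=\tau^2\sum_i \mathrm{KL}\big(p_\tau(f)_i\,\|\,p_\tau(g)_i\big).$$

The factor $\tau^2$ is the convention of [10]. The teacher $\theta^{\rm te}$ and the student $\theta^{\rm st}$, with logits $f^{\rm te}$ and $f^{\rm st}$, are trained respectively on

$$J(\theta)=\mathcal L(f(\theta))+\tfrac{\lambda}{2}\|\theta\|^2,\qquad \tilde J(\theta)=\mathrm{KL}_\tau(f^{\rm te},f(\theta))+\tfrac{\tilde\lambda}{2}\|\theta\|^2 .$$

Here $\lambda,\tilde\lambda>0$. We write $\omega=\tilde\lambda/\lambda$, so equal weight decay means $\omega=1$.

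As in [17], the *confidence* on example $i$ is $\log\frac{u}{1-u}$, where $u=p_1(f)_{iy_i}$. We denote it by $m_i$ for the teacher and $\tilde m_i$ for the student. The teachers in §3 and §4 fit every training label, so $y_i$ is also their predicted class.

A network is *$L$-homogeneous* if $f(t\theta)=t^Lf(\theta)$ for all $t>0$. Bias-free ReLU networks of depth $L$, fully connected or convolutional, are examples.

We use two identities. In each, both sides agree at $g=f$ and have the same gradient in $g$:

$$\mathrm{KL}_\tau(u,g)=\mathrm{KL}_\tau(u,f)+\tau\langle p_\tau(f)-p_\tau(u),g-f\rangle+\mathrm{KL}_\tau(f,g),\tag{1}$$

$$\mathcal L(g)=\mathcal L(f)-\langle \mathbf e-p_1(f),g-f\rangle+\mathrm{KL}_1(f,g).\tag{2}$$

For two classes we apply these losses to confidence vectors. Then (1) and (2) hold with $\mathbf e=\mathbf 1$ and $p_\tau(m)=\sigma(m/\tau)$, where $\sigma$ is the sigmoid.

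## 3 A closed form for student-teacher probability deviations

**Setup.** Let the teacher be a stationary point of $J$, with residual $r=\mathbf e-p_1(f^{\rm te})$. Define the *exaggerated teacher*

$$p^\circ=p_\tau(f^{\rm te})-\frac{\omega}{\tau}\,r .$$

When its entries are positive, let $f^\circ\in V$ satisfy $p_\tau(f^\circ)=p^\circ$. By (1), the student's objective is

$$\tilde J(\theta)=\underbrace{\mathrm{KL}_\tau(f^\circ,f(\theta))}_{P(\theta)}+\underbrace{\omega\Big(\tfrac\lambda2\|\theta\|^2-\langle r,f(\theta)\rangle\Big)}_{G(\theta)}+\text{const}.\tag{3}$$

Stationarity of the teacher says exactly that $\nabla G(\theta^{\rm te})=0$. The student is therefore being distilled from $p^\circ$, with a perturbation that is flat at the teacher. We show that the perturbation is negligible.

**Theorem 3.1 (informal; see §B for the full version and proof).** *Fix $\tau\ge2$ and $\omega>0$. Consider a smooth network whose tangent kernel at the teacher is well conditioned. As $\lambda\to0$,*

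$$p_\tau(f^{\rm st})=p_\tau(f^{\rm te})-\frac{\omega}{\tau}\,r+o(\|r\|).\tag{4}$$

*This holds for gradient flow on $\tilde J$ started at the teacher, at times $\lambda^{-1/\tau}\ll t\ll\lambda^{-1}$. If the teacher minimizes $J$, it also holds at all later times and at every minimizer of $\tilde J$.*

On each example, the student removes probability from the label in proportion to the teacher's error there. It gives this mass to the other classes in proportion to the teacher's *untempered* probabilities. The leading term depends on the architecture and inputs only through the teacher's prediction on that example.

**Corollary 3.2.** *In the setting of Theorem 3.1, every example whose teacher confidence is within a constant of the lowest satisfies*

$$\tilde m_i=m_i-(1+o(1))\,\omega\,C_i\,e^{-(1-1/\tau)m_i}.$$

*Here $C_i=\sum_{k\ne y_i}\pi_{ik}^{\,2-1/\tau}$, and $\pi_i$ is the teacher's untempered distribution conditioned on the non-target classes. For two classes, $C_i=1$.*

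This curve lies below the diagonal, has slope greater than one, and bends away from the diagonal as confidence falls. This is the qualitative shape that [17] report for most of their image training sets.

## 4 Distillation exaggerates confidence at every depth

We now drop smoothness, overparameterization and the limit $\lambda\to0$. Take two classes, $\tau\ge1$, and a teacher with all $m_i>0$.

**Measuring exaggeration.** For $s>1$, define

$$a_i=\sigma(-m_i),\qquad b_{s,i}=\tau\Big[\sigma\Big(\frac{m_i}{\tau}\Big)-\sigma\Big(\frac{m_i}{s\tau}\Big)\Big],\qquad \mathcal E_s(x)=\frac{\langle b_s,x\rangle}{\langle b_s,m\rangle}-\frac{\langle a,x\rangle}{\langle a,m\rangle}.$$

The ratio $b_{s,i}/a_i$ increases strictly with $m_i$ (Lemma C.1). Hence $\mathcal E_s(\tilde m)$ compares two averages of $\tilde m_i/m_i$, the first tilted towards high confidence and the second towards low confidence. It is linear in $\tilde m$ and vanishes on multiples of $m$, so uniform shrinkage does not count as exaggeration.

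Two numbers describe the teacher. Let $q=4/5$ if $\tau\ge2$ and all $m_i\ge4$, and let $q=1$ otherwise. Let

$$\delta=\frac{\sum_i m_i\,\sigma(-m_i)}{\sum_i m_i^2\,\sigma'(m_i/\tau)}.$$

**Theorem 4.1.** *Let the network be homogeneous, and let the teacher and student minimize $J$ and $\tilde J$. Assume one of the following.*

*(a) The number $\eta=1-\omega(q+\delta)^2/q$ is positive. In particular, $\eta>1/10$ whenever $\tilde\lambda\le\lambda$, $\tau\ge2$ and all $m_i\ge4$.*

*(b) The set $\{f(\theta):\|\theta\|\le1\}$ is convex. In this case $\lambda,\tilde\lambda$ are arbitrary, and we put $\eta=1$.*

*Then either $\tilde m$ is a multiple of $m$, or for some $s>1$,*

$$\mathcal E_s(\tilde m)\ \ge\ \eta\,\frac{\mathrm{KL}_\tau(m/s,\tilde m)}{\langle b_s,m\rangle}\ >\ 0.\tag{5}$$

Case (a) allows any depth and width. It covers equal weight decay at temperature $4$ whenever the teacher gives each training label probability at least $0.983$. For other teachers it asks that $\tilde\lambda<\lambda/(1+\delta)^2$. Case (b) covers kernel models and, by Carathéodory's theorem, two-layer ReLU networks with more than $n$ units.

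**What this says about the plot.** Subtract from $\tilde m$ the multiple of $m$ that leaves a deviation $D$ with $\langle a,D\rangle=0$. Then (5) gives $\langle b_s,D\rangle>0$. Since $b_{s,i}/a_i$ is increasing in $m_i$, summation by parts yields a threshold $m^*$ with

$$\sum_{m_i\le m^*}a_iD_i\ <\ 0\ <\ \sum_{m_i>m^*}a_iD_i .$$

After matching scale, the student underfits on average below the threshold and overfits above it. If the plot is a straight line, (5) says that its intercept is negative. Equivalently, its slope exceeds the ratio of the two mean confidences.

Nothing more can be said about the direction of the deviation in this generality.

**Theorem 4.2.** *Let $m$ have positive entries, and let $s>1$ and $D\in\mathbb R^n$ satisfy $\mathcal E_s(D)>0$. For all small $t>0$, there are a dataset in $\mathbb R^2$ and weight decays $\lambda,\tilde\lambda$ for which logistic regression has teacher confidences $m$ and student confidences $m/s+tD$.*

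In case (b), then, a nontrivial direction of deviation can occur if and only if it exaggerates. A pointwise law such as (4) needs a further assumption, such as overparameterization.

## 5 Connecting exaggerated confidence and generalization

### 5.1 Lower entropy can force higher accuracy

We first give a form of exaggeration that holds for any teacher and any number of classes. Let $H_s(p)=\frac1{1-s}\sum_i\log\sum_kp_{ik}^s$ be the total Rényi entropy of order $s$.

**Theorem 5.1.** *Let the network be $L$-homogeneous, and let $\tau,\tilde\lambda>0$. Let $\theta^{\rm st}\ne0$ minimize $\tilde J$, with $f^{\rm st}\ne f^{\rm te}$. Then $s=(\|\theta^{\rm te}\|/\|\theta^{\rm st}\|)^L$ exceeds $1$, and*

$$H_s\big(p_\tau(f^{\rm st})\big)\ \le\ H_s\big(p_\tau(f^{\rm te}/s)\big)-\frac{\mathrm{KL}_\tau(f^{\rm te},sf^{\rm st})}{\tau^2(s-1)} .$$

*The same holds when sums over examples are replaced by expectations.*

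Here $f^{\rm te}/s$ is the teacher rescaled to the student's weight norm. At equal norm, the student is the more confident model overall.

**Setup.** Let the true class $y^\star$ be uniform on $\{\pm1\}$, and let

$$x\mid y^\star\sim\mathcal N(y^\star v,\ I-vv^\top),\qquad 0<\|v\|<1 .$$

Every balanced mixture of two distinct Gaussians with a common nonsingular covariance takes this form after centering and whitening. We use the scalar logit $\langle w,x\rangle$ and population losses, and write $\mathrm{err}(w)$ for the error against $y^\star$.

The observed labels $y\in\{\pm1\}$ may be corrupted in any input-dependent way. We only require that $c=\frac12\mathbb E[yx]$ has $\langle c,v\rangle>0$ and is not parallel to $v$. Since $\mathbb E[xx^\top]=I$, every spectral filter is a scalar. All the squared-loss teachers and students of [17] are thus positive multiples of $c$.

**Theorem 5.2.**

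*(a) Let the teacher be any linear classifier that is better than chance and not Bayes-optimal. For all $\tau,\tilde\lambda>0$, its student has strictly smaller error.*

*(b) Every one-hot model has error greater than $\mathrm{err}(c)$, whether it minimizes $J$ for some $\lambda>0$ or is obtained by stopping gradient flow on $\mathcal L$ from zero. For every $\tau$ and all large enough $\lambda=\tilde\lambda$, the student of the minimizer of $J$ has error less than $\mathrm{err}(c)$.*

*(c) Start from a teacher as in (a) and distill repeatedly, with $\tilde\lambda$ fixed and the temperature equal to the current teacher's norm. The error converges to the Bayes error.*

The proof of (a) shows that, at fixed norm, entropy is a strictly increasing function of error among classifiers better than chance. The gain then follows from Theorem 5.1. In [17], exaggerated confidence and better generalization are two effects of one spectral cause. Here the first implies the second, with no spectral cause present.

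### 5.2 When exaggeration can hurt

The limit in Theorem 5.2(c) depends only on the inputs. If the true labels followed a different halfspace, the same dynamics would lead even a perfect teacher towards the boundary between the clusters. Exaggeration helps in this model because the classes follow the clusters.

## 6 Relation to Existing Work

**Empirical studies of deviations.** The phenomenon and the plots we analyze are due to Nagarajan et al. [17], building on Stanton et al. [19]. Zhang and Sabuncu [21] interpret self-distillation as instance-specific label smoothing. Equation (4) identifies a further smoothing that the student applies to the teacher's labels.

**Spectral theories.** Mobahi et al. [16] show that self-distillation amplifies regularization in Hilbert space. Later work quantifies the gains in ridge regression [6, 18] and proves optimality among spectral estimators [15]. These results concern the squared loss with fixed features.

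**Theories with cross-entropy.** Das and Sanghavi [7] and Jeong and Chung [12] compute student predictions for linear models with structured feature correlations, and show that noisy labels can be corrected. Cui and Lu [5] give high-dimensional asymptotics for two-stage linear training. Allen-Zhu and Li [2] treat networks on multi-view data. To our knowledge, no earlier result establishes confidence exaggeration for deep networks without a model of the data.

**Self-training.** Chen et al. [4] and Frei et al. [8] prove gains on mixtures from hard pseudo-labels or explicit entropy minimization. Theorem 5.2 is in their spirit, but uses the ordinary soft-label loss with the same temperature on both sides. The function $\psi$ in its proof is closely related to the non-Gaussianity measures of independent component analysis [11].

**Proof techniques.** Comparing two optimal choices under each other's objective, and constructing a problem that rationalizes them, are ideas from revealed preference theory [1]. Theorem 5.1 is a concave-convex descent step [20], with a squared-loss analogue in the proximal power method [3]. Our flow analysis uses a standard distance potential, as in [13]. Viewing cross-entropy training through homogeneity follows [14].

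## 7 Discussion and Future Work

Two consequences may be useful in practice.

1. *A fidelity gap need not be an optimization failure.* An exactly optimized student deviates systematically from its teacher.
2. *The deviation can be predicted before distilling.* Equation (4) uses only the teacher's training predictions and the hyperparameters.

The main open question is whether (4) or (5) holds on average over runs of SGD from random initialization. It would also be valuable to extend Theorem 4.1 to many classes and Theorem 5.2 to learned features.

# Appendix

## A Limitations

1. Theorems 3.1 and 4.1 concern training inputs and rely on weight decay. They do not describe cross-architecture distillation.
2. In the limit of Theorem 3.1 the deviation tends to zero, and we identify it up to vanishing relative error. We have not tested its numerical accuracy on practical networks.
3. Theorem 5.2 concerns linear models at the population level. The one-round gain in part (b) is strict but may be small.

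## B Proof of Theorem 3.1

Fix the data, the network, $\tau\ge2$ and $\omega>0$, and let $\lambda\to0$. Constants may depend on the fixed objects. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\log(1/\lambda)$.

**Assumption B.1.** The Jacobian $\nabla f$ is locally Lipschitz, and $\theta^{\rm te}$ is a stationary point of $J$. The map $\nabla f(\theta^{\rm te})$ is onto $V$, with smallest singular value $\mu$. Let $\beta$ be the Lipschitz constant of $\nabla f$ on the unit ball around $\theta^{\rm te}$. The quantities $\|\theta^{\rm te}\|$, $\|\nabla f(\theta^{\rm te})\|$, $1/\mu$ and $\beta$ are all $\tilde O(1)$.

For example, take any $C^2$ network whose first two parameter derivatives grow polynomially. Add a trainable linear skip connection from fixed features that are linearly independent on the training set. The skip connection bounds $\mu$ from below. It also attains $\mathcal L=O(\lambda)$ with norm $O(\log\frac1\lambda)$. Every minimizer of $J$ therefore has norm $O(\log\frac1\lambda)$ and satisfies the assumption.

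**Theorem B.2.** *Under Assumption B.1, let $\theta_t$ be gradient flow on $\tilde J$ from $\theta^{\rm te}$, and put $\mathrm{rel}(\theta)=\|p_\tau(f(\theta))-p^\circ\|/\|r\|$. There is a time $t_*=\tilde\Theta(1/\lambda)$ such that:*

*(a) For $\lambda^{-1/\tau}\le t\le t_*$, we have $\mathrm{rel}(\theta_t)=\tilde O\big((t\lambda^{1/\tau})^{-1/2}\big)$.*

*(b) Every $\theta$ with $\tilde J(\theta)\le\tilde J(\theta_{t_*})$ and $J(\theta)\ge J(\theta^{\rm te})$ has $\mathrm{rel}(\theta)=\tilde O\big(\lambda^{(1-1/\tau)/2}\big)$.*

If the teacher minimizes $J$, part (b) covers all $t\ge t_*$ and all minimizers of $\tilde J$.

*Proof.* Write $\varepsilon=\|r\|$, $\gamma=\varepsilon^{1-1/\tau}$ and $p=p_\tau(f^{\rm te})$.

**Step 1: sizes.** Stationarity reads $\lambda\theta^{\rm te}=\nabla f(\theta^{\rm te})^\top r$. Hence

$$\mu\varepsilon\le\lambda\|\theta^{\rm te}\|\le\|\nabla f(\theta^{\rm te})\|\,\varepsilon .$$

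The first inequality gives $\varepsilon=\tilde O(\lambda)$. The logits then diverge, so $\|\theta^{\rm te}\|\ge1$ for small $\lambda$. The second inequality now gives $\varepsilon=\tilde\Theta(\lambda)$.

For $k\neq y_i$, let $m_{ik}=f^{\rm te}_{iy_i}-f^{\rm te}_{ik}$ be the margin against class $k$. Uniformly over these pairs,

$$-r_{ik}=(1+o(1))e^{-m_{ik}},\qquad p_{ik}=(1+o(1))e^{-m_{ik}/\tau}=O(\varepsilon^{1/\tau}),\qquad p_{iy_i}\to1 .\tag{6}$$

Thus $|r_{ik}|/p_{ik}=O(\gamma)$ for every $k$, including $y_i$. Both $p^\circ$ and $p^{\circ\circ}=p-2\omega r/\tau$ therefore have positive entries. Call their logits $f^\circ$ and $f^{\circ\circ}$. Taking logarithms for the first bound and using $\mathrm{KL}\le\chi^2$ for the second,

$$\|f^\circ-f^{\rm te}\|=O(\gamma),\qquad \mathrm{KL}_\tau(f^{\circ\circ},f^{\rm te})\le4\omega^2\sum_{i,k}\frac{r_{ik}^2}{p_{ik}}=O(\varepsilon\gamma).\tag{7}$$

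**Step 2: the exaggerated teacher is realized nearby.** Let $\rho=2\|f^\circ-f^{\rm te}\|/\mu=\tilde O(\gamma)$. For small $\lambda$ we have $3\rho<1$ and $\beta\rho<\mu/2$. So the smallest singular value of $\nabla f$ exceeds $\mu/2$ within distance $\rho$ of the teacher.

Follow $\dot\theta=\nabla f(\theta)^{+}(f^\circ-f^{\rm te})$ from $\theta^{\rm te}$ for unit time, where $+$ denotes the pseudoinverse. The path has length at most $\rho$ and ends at a point $\theta^\circ$ with $f(\theta^\circ)=f^\circ$.

**Step 3: the flow.** Shift $G$ in (3) by a constant so that $G(\theta^{\rm te})=0$. Set

$$\Lambda=\omega(\lambda+\beta\varepsilon)+\beta^2\rho^2,\qquad t_*=\frac1{4\Lambda}.$$

Since $\tau\ge2$, we have $\gamma^2\le\varepsilon$, so $\Lambda=\tilde\Theta(\lambda)$.

Consider $\theta$ with $\|\theta-\theta^\circ\|\le2\rho$, so that $\|\theta-\theta^{\rm te}\|\le3\rho$. As $\nabla G(\theta^{\rm te})=0$,

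$$\|\nabla G(\theta)\|\le3\omega(\lambda+\beta\varepsilon)\rho,\qquad |G(\theta)|\le\tfrac92\Lambda\rho^2 .$$

The function $\mathrm{KL}_\tau(f^\circ,\cdot)$ is convex, nonnegative and $\frac12$-smooth. Its gradient $u$ at $f(\theta)$ thus satisfies $\langle u,f(\theta)-f^\circ\rangle\ge P(\theta)$ and $\|u\|^2\le P(\theta)$. The linearization error of $f$ between $\theta$ and $\theta^\circ$ is at most $2\beta\rho^2$. Therefore

$$\langle\nabla P(\theta),\theta-\theta^\circ\rangle\ge P(\theta)-2\beta\rho^2\sqrt{P(\theta)}\ge\tfrac12P(\theta)-2\beta^2\rho^4 .$$

While the flow stays in this ball, it follows that

$$\frac{d}{dt}\|\theta_t-\theta^\circ\|^2\le-P(\theta_t)+12\Lambda\rho^2 .$$

The squared distance starts at no more than $\rho^2$, so it cannot reach $4\rho^2$ before time $t_*$. Integrating gives $\int_0^tP(\theta_{t'})\,dt'\le4\rho^2$ for $t\le t_*$. Since $P+G$ is nonincreasing along the flow, it is at most its time average. Using $\Lambda\le1/(4t)$, we obtain

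$$P(\theta_t)+G(\theta_t)\le6\rho^2/t,\qquad P(\theta_t)\le7\rho^2/t .\tag{8}$$

**Step 4: later times and minimizers.** Let $\theta$ be as in (b). It need not be close to the teacher. Put $g=f(\theta)$, $N_\tau=\mathrm{KL}_\tau(f^{\rm te},g)$ and $N_1=\mathrm{KL}_1(f^{\rm te},g)$.

We first show that $N_1=O(\gamma)N_\tau$. We have $N_\tau\le\tilde J(\theta)\le\tilde J(\theta^{\rm te})=\tilde O(\lambda)$. Recall the Hellinger bound

$$\sum_k(\sqrt{u_k}-\sqrt{u'_k})^2\le\mathrm{KL}(u\|u').\tag{9}$$

Together with (6), it gives $p_\tau(g)_{ik}=O(\varepsilon^{1/\tau})$ for $k\ne y_i$. So all margins of $g$, like those of $f^{\rm te}$, are at least $\log(1/\varepsilon)-O(1)$. The same holds at every point $z$ of the segment joining them. There, $p_1(z)_{ik}/p_\tau(z)_{ik}$ is $O(\gamma)$ for $k\ne y_i$ and $O(1)$ for $k=y_i$.

For $T\in\{1,\tau\}$ and $D=g-f^{\rm te}$, Taylor's formula gives

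$$N_T=\int_0^1(1-t)\sum_i\sum_{k<l}p_T(z_t)_{ik}\,p_T(z_t)_{il}\,(D_{ik}-D_{il})^2\,dt,\qquad z_t=f^{\rm te}+tD .$$

Every pair $k<l$ contains a non-target class, which proves $N_1=O(\gamma)N_\tau$.

Next, combine $\tilde J(\theta)\le\tilde J(\theta^{\rm te})$, $J(\theta)\ge J(\theta^{\rm te})$ and (2):

$$N_\tau\le\tfrac{\tilde\lambda}2\big(\|\theta^{\rm te}\|^2-\|\theta\|^2\big)\le-\omega\langle r,D\rangle+\omega N_1 .$$

On the other hand, (1) and (7) give

$$0\le\mathrm{KL}_\tau(f^{\circ\circ},g)=O(\varepsilon\gamma)+2\omega\langle r,D\rangle+N_\tau .$$

Hence $N_\tau\le(\frac12+O(\gamma))N_\tau+O(\varepsilon\gamma)$. So $N_\tau=O(\varepsilon\gamma)$ and $N_1=O(\varepsilon\gamma^2)$.

Finally, (2) gives $G(\theta)=\omega\,(J(\theta)-J(\theta^{\rm te})-N_1)\ge-\omega N_1$. By (3) and (8),

$$P(\theta)\le6\rho^2/t_*+\omega N_1=\tilde O(\lambda\gamma^2).\tag{10}$$

**Step 5: probabilities.** By (9), for $k\ne y_i$ and any $\theta$,

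$$|p_\tau(f(\theta))_{ik}-p^\circ_{ik}|\le2\sqrt{p^\circ_{ik}P(\theta)}+P(\theta),\qquad p^\circ_{ik}=O(\varepsilon^{1/\tau}).$$

The target entries are controlled because rows sum to one. Substituting (8) and dividing by $\varepsilon$ proves (a). Substituting (10) proves (b). ∎

*Proof of Corollary 3.2.* Let $\tilde p=p_\tau(f^{\rm st})$. By (4) and (6), for $k\ne y_i$,

$$\tilde p_{ik}/\tilde p_{iy_i}=e^{-m_{ik}/\tau}+\tfrac\omega\tau e^{-m_{ik}}+o(\varepsilon).$$

Raise this to the power $\tau$ and sum over $k\neq y_i$. The second-order Taylor remainder is $O(\varepsilon\gamma^2)$, so

$$e^{-\tilde m_i}=e^{-m_i}+\omega\sum_{k\ne y_i}e^{-(2-1/\tau)m_{ik}}+o(\varepsilon\gamma).$$

For the examples in question, $e^{-m_i}$ is of order $\varepsilon$. Substitute $e^{-m_{ik}}=\pi_{ik}e^{-m_i}$ and take logarithms, noting that $C_i\ge1/K$. ∎

## C Proofs of Theorems 4.1 and 4.2

**Lemma C.1.** *For $s>1$:*

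1. *$b_{s,i}/a_i$ is a strictly increasing function of $m_i>0$.*
2. *$s\langle b_s,m\rangle\ge(s-1)\langle a,m\rangle/\delta$.*
3. *$\mathrm{KL}_1(m,sx)\le qs^2\,\mathrm{KL}_\tau(m/s,x)$ for every $x\in\mathbb R^n$.*
4. *If $\tau\ge2$ and all $m_i\ge4$, then $\delta<0.044$.*

*Proof.* We have $b_{s,i}=\int_{1/s}^1m_i\,\sigma'(um_i/\tau)\,du$. For $0<\xi\le1$, the logarithmic derivative of $z\mapsto z\sigma'(\xi z)/\sigma(-z)$ is

$$1/z-\xi\tanh(\xi z/2)+\sigma(z).$$

This is positive for $z>0$, because $\tanh(z/2)<\sigma(z)$. That proves item 1. Item 2 follows from the same integral and $\sigma'(um_i/\tau)\ge\sigma'(m_i/\tau)$.

For item 3, note that $s^2\mathrm{KL}_\tau(m/s,x)=\mathrm{KL}_{s\tau}(m,sx)$. Also,

$$\mathrm{KL}_T(m,z)=\sum_i\int_{m_i}^{z_i}T\big[\sigma(u/T)-\sigma(m_i/T)\big]du=\sum_i\int_{m_i}^{z_i}\!\!\int_{m_i}^u\sigma'(u'/T)\,du'\,du$$

is nondecreasing in $T$. This settles the case $q=1$. For $q=4/5$, it suffices to compare $T=1$ with $T=2$. Put $t_1=\tanh(m_i/4)>3/4$ and $t_2=\tanh(u/4)$. By Cauchy–Schwarz,

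$$\frac{\sigma(u)-\sigma(m_i)}{2[\sigma(u/2)-\sigma(m_i/2)]}=\frac{1-t_1t_2}{(1+t_1^2)(1+t_2^2)}\le\frac1{\sqrt{1+t_1^2}}\le\frac45 .$$

For item 4, compare the two sums in $\delta$ term by term. For $z\ge4$,

$$\frac{\sigma(-z)}{z\,\sigma'(z/\tau)}\le\frac{\sigma(-z)}{z\,\sigma'(z/2)}\le\frac{e^{-z/2}(1+e^{-z/2})^2}{z}<0.044 .\qquad∎$$

*Proof of Theorem 4.1.* Suppose $\tilde m$ is not a multiple of $m$. Let $\kappa=2/L$. For $s>1$, put

$$D=\tilde m-m/s,\qquad M=\mathrm{KL}_\tau(m/s,\tilde m)>0,\qquad \Delta=\tfrac12\big(\|\theta^{\rm st}\|^2-s^{-\kappa}\|\theta^{\rm te}\|^2\big).$$

Note that $\mathcal E_s(\tilde m)=\mathcal E_s(D)$. The rescaled teacher $s^{-1/L}\theta^{\rm te}$ has confidences $m/s$ and is no better than the student on $\tilde J$. By (1),

$$\langle b_s,D\rangle\ge M+\tilde\lambda\Delta.\tag{11}$$

**Case (a).** The rescaled student $s^{1/L}\theta^{\rm st}$ has confidences $s\tilde m$ and is no better than the teacher on $J$. By (2) and item 3 of the lemma,

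$$s\langle a,D\rangle\le qs^2M+\lambda s^\kappa\Delta.\tag{12}$$

Multiply (12) by $\omega s^{-\kappa}$ and subtract it from (11). The term $\Delta$, through which the weights enter, cancels. With $\nu=\omega s^{1-\kappa}$, we get

$$\langle b_s-\nu a,D\rangle\ge(1-qs\nu)M.\tag{13}$$

We choose $s$ so that $\langle b_s-\nu a,m\rangle=0$. This expression is negative at $s=1$. At $\bar s=1+\delta/q$, item 2 and $\eta>0$ give

$$\bar s\langle b_{\bar s},m\rangle\ge\frac{\langle a,m\rangle}q>\omega\bar s^2\langle a,m\rangle\ge\bar s\nu\langle a,m\rangle .$$

So there is a root $s\in(1,\bar s)$. At this root, the left side of (13) equals $\langle b_s,m\rangle\,\mathcal E_s(D)$, and $1-qs\nu\ge1-q\omega\bar s^2=\eta$. This is (5).

For the numerical claim, item 4 gives $\eta\ge1-0.844^2/0.8>1/10$.

**Case (b).** Since $\tilde J(\theta^{\rm st})\le\tilde J(\theta^{\rm te})$ and $\tilde m\notin\{0,m\}$, we have $0<\|\theta^{\rm st}\|<\|\theta^{\rm te}\|$. Choose $s>1$ with $\Delta=0$. Then (11) gives $\langle b_s,D\rangle\ge M$.

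The teacher minimizes $\mathcal L$ over the confidence vectors attainable with norm at most $\|\theta^{\rm te}\|$. This set is convex and contains $s\tilde m$. First-order optimality gives $\langle a,D\rangle\le0$, and (5) follows. ∎

In case (a), $s$ does not depend on the student, and the student's optimality was used only in (11). The dichotomy therefore also holds at every step of any descent method on $\tilde J$ started from $s^{-1/L}\theta^{\rm te}$.

*Proof of Theorem 4.2.* Let $\tilde m=m/s+tD$ and $b=\tau[\sigma(m/\tau)-\sigma(\tilde m/\tau)]$. As $t\to0$, we have $b\to b_s$. So for small $t>0$, both $\langle b,m\rangle$ and $\langle a,\tilde m\rangle$ are positive, and

$$\frac{\langle b,\tilde m\rangle}{\langle b,m\rangle}-\frac{\langle a,\tilde m\rangle}{\langle a,m\rangle}=t\big(\mathcal E_s(D)+o(1)\big)>0.\tag{14}$$

Set $\lambda=1$ and $\tilde\lambda=\langle b,m\rangle/\langle a,\tilde m\rangle$. Define the $n\times2$ matrices $F=[m,\tilde m]$ and $A=[a,b/\tilde\lambda]$. The matrix $\Gamma=A^\top F$ is symmetric by the choice of $\tilde\lambda$, and positive definite by (14).

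Take labels $y_i\in\{\pm1\}$ and inputs $x_i$ such that the vectors $y_ix_i$ are the rows of $U=F\Gamma^{-1/2}$. Then $UU^\top A=F$. The weights $w=U^\top a$ and $\tilde w=U^\top b/\tilde\lambda$ thus have confidences $m$ and $\tilde m$. These two formulas are exactly the stationarity conditions for $J$ and $\tilde J$. Both objectives are strictly convex, so $w$ and $\tilde w$ are their minimizers. ∎

## D Proofs of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* From $\tilde J(\theta^{\rm st})\le\tilde J(\theta^{\rm te})$ and $f^{\rm st}\ne f^{\rm te}$ we get $s>1$. For any logits $g$, the rows of $p_\tau(sg)$ are the normalized $s$-th powers of the rows of $p_\tau(g)$. Taking logarithms gives

$$s\,\mathrm{KL}_\tau(f^{\rm te},g)=\mathrm{KL}_\tau(f^{\rm te},sg)+\tau^2(s-1)H_s(p_\tau(g))+\text{const},$$

where the constant does not depend on $g$. The logits $f^{\rm te}/s$ are attained at the student's weight norm. So the left side is no larger at $g=f^{\rm st}$ than at $g=f^{\rm te}/s$, where the first term on the right vanishes. Rearranging proves the claim. ∎

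For Theorem 5.2, write $w=\rho\hat w$ with $\|\hat w\|=1$, and let $\alpha=\langle v,\hat w\rangle$. Then $S=y^\star\langle\hat w,x\rangle$ has law $\mathcal N(\alpha,1-\alpha^2)$. The error $\Pr(S<0)$ is strictly decreasing in $\alpha$, and $w=v$ is Bayes-optimal. Let $\chi=\sigma-\frac12$, and define

$$\Psi(w)=\mathbb E\log\big(2\cosh(\rho S/2)\big),\qquad h(w)=\mathbb E\,\sigma'(\rho S),\qquad \psi(w)=\mathbb E\,\chi(\rho S)-\rho\alpha\,h(w).$$

We also regard these as functions of $(\rho,\alpha)$. Gaussian integration by parts gives

$$\nabla\Psi(w)=h(w)\,w+\psi(w)\,v,\qquad \partial_\alpha\Psi=\rho\,\psi,\qquad \psi=\frac{\mathbb E[\chi(\rho S)(1-\alpha S)]}{1-\alpha^2}.\tag{15}$$

**Lemma D.1.** *For $\alpha>0$, the function $\psi$ is strictly increasing in $\rho$. Moreover, $\psi(w)$ has the sign of $\langle v,w\rangle$, and $\psi(w)=\langle v,w\rangle^3/24+O(\|w\|^5)$.*

*Proof.* By (15), $(1-\alpha^2)\,\partial_\rho\psi=\mathbb E[\sigma'(\rho|S|)(S-\alpha S^2)]$. The variable $S-\alpha S^2$ has mean zero, since $\mathbb ES=\alpha$ and $\mathbb ES^2=1$. Given $|S|=t$, its mean is

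$$t\Big[\tanh\Big(\frac{\alpha t}{1-\alpha^2}\Big)-\alpha t\Big].$$

The bracket is strictly concave in $t>0$, starts at zero with positive slope, and is eventually negative. So it changes sign once, from positive to negative, at some $t_0$. For $\rho>0$, the difference $\sigma'(\rho t)-\sigma'(\rho t_0)$ has the same sign pattern. Hence $\partial_\rho\psi>0$.

The sign claim follows because $\psi$ is odd in $\alpha$ and vanishes at $\rho=0$. The expansion follows from $\chi(u)=u/4-u^3/48+O(|u|^5)$ and the corresponding expansion of $\sigma'$. ∎

*Proof of Theorem 5.2.*

**(a)** Let $w$ be the teacher, so that $\langle v,w\rangle>0$ and $w$ is not parallel to $v$. Write the student as $\tau z$. Then $z$ minimizes $\Psi(z)-\langle\nabla\Psi(w/\tau),z\rangle+\frac{\tilde\lambda}2\|z\|^2$. By (15),

$$(h(z)+\tilde\lambda)\,z+\psi(z)\,v=h(w/\tau)\,w/\tau+\psi(w/\tau)\,v.\tag{16}$$

Taking the inner product with $v$ and using the lemma shows that $\langle v,z\rangle>0$. Equation (16) also rules out $z=w/\tau$. Any other positive multiple of $w$ would require $\psi(z)=\psi(w/\tau)$, which contradicts the lemma.

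Theorem 5.1 therefore applies with a strictly positive KL term. The student has strictly lower entropy than the teacher rescaled to the same norm. For a tempered weight vector with parameters $(\rho,\alpha)$, the expected entropy satisfies

$$(s-1)H_s=s\Psi(\rho,\alpha)-\Psi(s\rho,\alpha).$$

Its derivative in $\alpha$ is $s\rho\,[\psi(\rho,\alpha)-\psi(s\rho,\alpha)]$, which is negative for $\alpha>0$. So the student has strictly larger $\alpha$, and hence smaller error.

**(b)** The error of $c+tv$ is strictly decreasing in $t$. The one-hot loss is $\Psi(w)-\langle c,w\rangle$, so the minimizer of $J$ satisfies

$$(h(w)+\lambda)\,w=c-\psi(w)\,v.\tag{17}$$

The inner product with $v$ gives $\langle v,w\rangle>0$, so $\psi(w)>0$. Thus $w$ is a positive multiple of $c+tv$ with $t<0$.

Gradient flow obeys $\dot w=c-hw-\psi v$. Whenever $\langle v,w\rangle=0$, its derivative equals $\langle v,c\rangle>0$. So $\langle v,w\rangle$ and $\psi$ are positive at all positive times. The solution is $w=\beta_1c-\beta_2v$, where $\dot\beta_1=1-h\beta_1$ and $\dot\beta_2=\psi-h\beta_2$, both starting from zero. Both coefficients are positive at positive times, so again $t<0$.

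By (16) and (17), the student is a positive multiple of $c+tv$ with

$$t=-\psi(w)+\tau\,(h(w)+\lambda)\,\frac{\psi(w/\tau)-\psi(z)}{h(w/\tau)} .$$

As $\lambda=\tilde\lambda\to\infty$, we have $w=c/\lambda+O(\lambda^{-2})$, $z=O(\lambda^{-2})$ and $h(w/\tau)=\frac14+O(\lambda^{-2})$. The lemma gives

$$t=\frac{\langle v,c\rangle^3}{6\tau^2\lambda^2}+O(\lambda^{-3}),$$

which is positive for large $\lambda$.

**(c)** With $\tau=\|w\|$, equation (16) defines one map $\hat w\mapsto z/\|z\|$, the same in every round. It is continuous on $\{\alpha>0\}$ and fixes $v/\|v\|$. By (a), it strictly increases $\alpha$ everywhere else on that set.

Along the iteration, $\alpha$ increases to a positive limit. By continuity, the map does not increase $\alpha$ at any limit point of the directions. Every limit point is therefore $v/\|v\|$, and the error converges to the Bayes error. ∎
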